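# On the Global Behavior of the SAA-Newton Method for Importance Sampling on Lévy Processes: A Sharp Criterion for One Factor and Universal Dynamics for Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

The SAA-Newton method of Jiang, Fu and Xu selects an Esscher parameter by Newton iteration on a sample second moment, and is known to converge locally. We study its global behavior for Lévy processes whose terminal law has full support and exponential moments near the origin. For one factor and an atomless law, the method converges almost surely for all payoffs and starting points if and only if the cumulant generating function satisfies an inequality with sharp constant $1/4$. For the variance gamma process, this means $T\ge\nu/4$. For two or more factors and any fixed step size, the method is universal: for a suitable payoff and all large samples, a rescaled iterate approximates any prescribed diffeomorphism on a compact set. In the Black-Scholes model, that payoff can be a basket call with large volatilities. For basket puts, in contrast, full steps converge from any fixed starting point once the sample is large.

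*Keywords:* importance sampling; sample average approximation; Newton iteration; universal dynamics; Lévy processes

## 1. Introduction

Derivatives on Lévy processes are often priced by simulation, and the Esscher measure change is a standard way to reduce the variance. Its parameter has to be found numerically. Kawai [1] used stochastic approximation, and Jourdain and Lelong [2] combined sample average approximation (SAA) with Newton iteration in the Gaussian case. Jiang et al. [3] proposed the SAA-Newton method for general Lévy processes, and proved that it converges when started near the solution.

Their algorithm takes full Newton steps on the sample second moment itself. This function is the Laplace transform of a positive measure, which is a much stronger property than convexity. In this paper, we ask how far that property restricts the behavior of the algorithm away from the solution.

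Earlier results on Newton iteration leave this open. Thorlund-Petersen [4] characterized global convergence on an interval. Karimireddy et al. [5] obtained global convergence for stable Hessians, with a step size depending on the objective. On the negative side, Hurley and Martin [6] studied chaos in scalar root finding, and Bolte and Pauwels [7] constructed smooth convex functions whose Newton flow does not converge. These constructions do not produce Laplace transforms. In dynamical systems, Turaev [8] showed that renormalized iterates of maps close to the identity approximate every orientation-preserving diffeomorphism of a ball. We know of no result of this type for Newton iteration on convex functions.

Our main result is that, in every dimension $d\ge2$, iterates of Newton maps of finite positive sums of exponentials approximate every diffeomorphism of $\mathbb R^d$. This universality passes to the SAA-Newton method for every Lévy process satisfying Assumption A below. For example, the method started at the original measure can be trapped in a cycle on which the variance exceeds the optimum by any prescribed factor. We also give an exact convergence criterion for atomless one-factor models, and a large-sample convergence theorem for log-concave problems in all dimensions.

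Section 2 sets up the problem. Section 3 proves the results and checks their conditions in standard models, and Section 4 concludes.

## 2. Preliminaries

### 2.1. The SAA problem

Let $X$ be a $d$-dimensional Lévy process, $T$ the maturity, and $F(X)$ a payoff. Put $\varphi(\lambda)=\log\mathbb E[e^{\langle\lambda,X_T\rangle}]$, and let $D$ be the interior of $\{\varphi<\infty\}$. The following is assumed throughout.

**Assumption A.** $0\in D$, and the law of $X_T$ has support $\mathbb R^d$.

The Esscher estimator with parameter $\lambda$ has variance $f(\lambda)-(\mathbb E[F(X)])^2$. The second moment $f$ and its approximation from i.i.d. paths $X^1,X^2,\dots$ are
$$
f(\lambda)=\mathbb E\big[F(X)^2e^{-\langle\lambda,X_T\rangle+\varphi(\lambda)}\big],\qquad
f_n(\lambda)=\frac1n\sum_{i=1}^nF(X^i)^2e^{-\langle\lambda,X_T^i\rangle+\varphi(\lambda)}.
$$
All statements about $f_n$ refer to the event that some $F(X^i)$ is nonzero, since otherwise the algorithm is undefined. Both functions are Laplace transforms $\int e^{\langle\lambda,z\rangle}\mu(dz)$, where $\mu$ is a positive mixture of translates of the law of $X_T$.

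### 2.2. Newton maps

Fix a step size $\eta>0$. For a function $g$ with positive definite Hessian, let
$$
N_g(x)=x-\eta\,[\nabla^2g(x)]^{-1}\nabla g(x).
$$
Algorithm 1 of [3] is the iteration
$$
\lambda_{n,k+1}=N_{f_n}(\lambda_{n,k}) \tag{1}
$$
with $\eta=1$, stopped when the step falls below a tolerance.

Multiplying $g$ by a positive constant does not change $N_g$, and $N_{g\circ A}=A^{-1}\circ N_g\circ A$ for invertible affine $A$. *Smooth convergence* means locally uniform convergence of functions and all their derivatives. Limits and closures below are taken in this sense. Composition and the map $g\mapsto N_g$ are continuous for this convergence.

**Lemma 1.** *Let $g_k$ and $g$ be Laplace transforms of positive measures, with $g$ finite on an open set $G$. If $g_k\to g$ pointwise on a dense subset of $G$, then $g_k\to g$ smoothly on $G$. In particular, a.s. $f_n\to f$ smoothly on the interior of $\{f<\infty\}$.*

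*Proof.* Each point of $G$ is interior to a simplex with vertices in the dense subset. By convexity, the $g_k$ are eventually uniformly bounded on that simplex. Their holomorphic extensions satisfy $|g_k(x+iy)|\le g_k(x)$, so Montel's theorem and the identity theorem give the first claim. For the second, apply the strong law of large numbers on a countable dense set. $\square$

An *exponential sum* is a finite sum $g(x)=\sum_iw_ie^{\langle a_i,x\rangle}$ with all $w_i>0$. It is *nondegenerate* if the exponents $a_i$ span $\mathbb R^d$. In that case,
$$
\langle a_i,s\rangle=-\eta\ \text{ for all } i\quad\Longrightarrow\quad N_g(x)=x+s, \tag{2}
$$
because $\nabla^2g\,s=-\eta\nabla g$. We also use the fact that the linear span of the functions $e^{\langle b,x\rangle}$ is dense in $C^\infty(\mathbb R^d)$. Indeed, differentiating in $b$ shows that its closure contains the polynomials.

## 3. Main Results

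### 3.1. The SAA-Newton method with one factor

For $d=1$, define
$$
\omega=\inf_{\lambda\in D}\ \varphi''(\lambda)\,\operatorname{dist}(\lambda,\partial D)^2,
$$
with $\omega=\infty$ if $D=\mathbb R$.

**Theorem 1.** *Let $d=1$ and $\eta=1$, and suppose that $X_T$ has no atoms.*

(i) *If $\omega\ge1/4$, then for every payoff and every $n$, a.s. the iterates (1) from every starting point in $D$ remain in $D$ and converge to the unique minimizer of $f_n$.*

(ii) *If $\omega<1/4$, there are a starting point in $D$ and a digital payoff $\mathbf 1\{X_T\in I\}$, with $I$ an open interval, such that $\varphi(\lambda_{n,1})=\infty$ for every $n$.*

*Proof.* Let $m$ and $v$ be the mean and variance of the points $X_T^i$ under weights proportional to $F(X^i)^2e^{-\lambda X_T^i}$. With $u=\varphi'(\lambda)-m$,
$$
N_{f_n}(\lambda)-\lambda=-\frac{u}{u^2+v+\varphi''(\lambda)}. \tag{3}
$$
The step therefore has length at most $1/(2\sqrt{\varphi''(\lambda)})$. Equality requires all samples with nonzero payoff to have the same terminal value $\varphi'(\lambda)\pm\sqrt{\varphi''(\lambda)}$.

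Suppose $\omega\ge1/4$. A step can leave $D$ only if this equality holds and $\varphi''(\lambda)(\lambda-b)^2=1/4$ for a finite endpoint $b$ of $D$. The last equation cannot hold identically, since $X_T$ would then be an affine image of a gamma variable, contrary to Assumption A. By analyticity, it has countably many solutions. As $X_T$ has no atoms, a.s. $N_{f_n}(D)\subset D$.

At a finite endpoint of $D$, integrating the lower bound on $\varphi''$ twice gives $f_n\to\infty$. At an infinite endpoint, the same follows from full support. Thus $f_n$ has a unique minimizer $\lambda_n^*\in D$.

By reflection, assume $f_n'''(\lambda_n^*)\ge0$. Since $f_n''''>0$, the increasing function $f_n'$ is convex to the right of $\lambda_n^*$. If some iterate is at least $\lambda_n^*$, the later ones decrease to $\lambda_n^*$. Otherwise the iterates increase to a fixed point of $N_{f_n}$, which is again $\lambda_n^*$. This proves (i).

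If $\omega<1/4$, choose $\lambda_0$ with $1/(2\sqrt{\varphi''(\lambda_0)})>\operatorname{dist}(\lambda_0,\partial D)$. Let $I$ be a short interval around $\varphi'(\lambda_0)\pm\sqrt{\varphi''(\lambda_0)}$, with the sign pointing to the nearest endpoint. As $I$ shrinks, the step (3) tends to $\pm1/(2\sqrt{\varphi''(\lambda_0)})$, uniformly over samples. For short enough $I$, it leaves the closure of $D$. $\square$

**Remark 1.** The monotonicity argument in (i) is classical; see [4]. The new point is the exact condition for staying in $D$. The theorem depends on iterating on $f_n$, as in [3], and fails for $\log f_n$, which is used in [2]. For standard Brownian motion, $T=1$, and two samples $\pm a$ with equal payoffs, $\log f_n=\lambda^2/2+\log\cosh(a\lambda)+\text{const}$. For large $a$, its Newton map sends $[a-1,a+1]$ into $[-a-1,-a+1]$ and back.

### 3.2. Newton iteration on exponential sums

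In this subsection, $d\ge2$ and $\eta>0$ is arbitrary. Let $\mathcal U$ be the closure of
$$
\{N_g^{\,p}:\ g\text{ a nondegenerate exponential sum},\ p\ge1\}.
$$
It is invariant under affine conjugation and under taking iterates. Let $\mathcal P$ be the closure of the set of exponential sums plus real constants. It is a convex cone. It contains every affine function, because $(e^{\epsilon\langle b,x\rangle}-1)/\epsilon\to\langle b,x\rangle$.

We first show that one long Newton step can be shortened by any function in $\mathcal P$. We then join $2d$ such steps in a closed circuit, and show that the resulting return maps generate all diffeomorphisms.

**Lemma 2.** *Let $\mathcal O$ be an open orthant, let $\xi\ne0$ be orthogonal to some vector of $\mathcal O$, and let $\kappa\in\mathcal P$. There are $t_k\to\infty$ and nondegenerate exponential sums $g_k$, with all exponents in $\mathcal O$, such that*
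$$
N_{g_k}(x)-t_k\xi\ \longrightarrow\ x-\kappa(x)\xi .
$$

*Proof.* Constants can be absorbed in $t_k$. By a diagonal argument, we may therefore assume that $\kappa=\sum_lc_le^{\langle b_l,x\rangle}$ with $c_l>0$ and $\langle b_l,\xi\rangle\ne0$.

Choose a basis $u_2,\dots,u_d$ of $\xi^\perp$ inside $\mathcal O$, with $u_2$ so long that all $2u_2+b_l$ lie in $\mathcal O$. Choose $u_1$ with $\langle u_1,\xi\rangle=1$. In the coordinates $y_i=\langle u_i,x\rangle$, the vector $\xi$ becomes $e_1$. For $t,w>0$, put
$$
h=e^{-\eta y_1/t}\Big(e^{2y_2}+w\sum_{i=2}^de^{y_i}\Big),\qquad
q=\eta^2e^{2y_2}\sum_l\frac{c_l\,e^{\langle b_l,x\rangle}}{\langle b_l,\xi\rangle^2},\qquad g=h+t^{-3}q .
$$
For large $t$, the exponents of $g$ in the variable $x$ lie in $\mathcal O$.

We differentiate in $y$. By (2), $N_h(y)=y+te_1$. Writing $N_g(y)=y+te_1+\zeta$, we obtain
$$
\nabla^2g\ \zeta=-t^{-3}\big(t\,\nabla\partial_1q+\eta\nabla q\big).
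$$
With $E=\operatorname{diag}(t,1,\dots,1)$, this reads
$$
\zeta=-\frac Et\,\big(E\,\nabla^2g\,E\big)^{-1}\frac Et\Big(\nabla\partial_1q+\frac\eta t\nabla q\Big).
$$
As $t\to\infty$, we have $E/t\to e_1e_1^\top$ and
$$
E\,\nabla^2g\,E\to A=e^{2y_2}\alpha_1\alpha_1^\top+w\sum_{i\ge2}e^{y_i}\alpha_i\alpha_i^\top,
$$
where $\alpha_1=2e_2-\eta e_1$ and $\alpha_i=e_i-\eta e_1$ for $i\ge2$. These vectors form a basis, and $\eta e_1=\alpha_1-2\alpha_2$. Hence
$$
(A^{-1})_{11}=\eta^{-2}\big(e^{-2y_2}+4e^{-y_2}/w\big).
$$
Since $\partial_1^2q=\eta^2e^{2y_2}\kappa$, it follows that $\zeta\to-(1+4e^{y_2}/w)\,\kappa\,e_1$ smoothly. Let $w\to\infty$ and take a diagonal sequence. $\square$

Put $\tau_j=e_j$ and $\tau_{d+j}=-e_j$ for $1\le j\le d$. These indices are read modulo $2d$.

**Lemma 3.** *Let $\kappa_1,\dots,\kappa_{2d}\in\mathcal P$ and $B_j(x)=x-\kappa_j(x)\tau_j$. Then $B_{2d}\circ\dots\circ B_1\in\mathcal U$.*

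*Proof.* We place one sum from Lemma 2 at each of $2d$ vertices of a large cube, and use (2) to carry the iterates along the edges between them.

*Step 1: the circuit.* Let $Q=[-\frac12,\frac12]^d$, $v_1=-\frac12(1,\dots,1)$ and $v_{j+1}=v_j+\tau_j$. The edges $I_j=[v_j,v_{j+1}]$ form a simple closed path. Let $\mathcal O_j$ be the open orthant containing $v_j$, and put
$$
m_j=v_j+v_{j+1},\qquad \xi_j=\tau_{j-1}+2\tau_j .
$$
Then $\langle m_j,\tau_j\rangle=0$ and $\langle m_j,\xi_j\rangle=1$. Also, $\xi_j$ is orthogonal to $2v_j+\tau_{j-1}\in\mathcal O_j$. The matrix with columns $\xi_1,\dots,\xi_d$ is strictly diagonally dominant, and $\xi_{d+j}=-\xi_j$. After a linear conjugation, we may therefore assume that $B_j(x)=x-\kappa_j(x)\xi_j$.

Fix a closed ball $K$ and an integer $r\ge1$. Lemma 2 gives sums $g_j$ with exponents in $\mathcal O_j$, and numbers $t_j$, for which $G_j=N_{g_j}-t_j\xi_j$ is as close to $B_j$ as we wish. It suffices to approximate $G_{2d}\circ\dots\circ G_1$ in $C^r(K)$.

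Let $K_1=K$ and $K_{j+1}=G_j(K_j)$ for $j<2d$. As the approximations improve, these sets stay bounded while $t_j\to\infty$. We can thus arrange that $m_j$ separates $K_j$ from $N_{g_j}(K_j)$ by a wide margin. Choose numbers $\theta_j$ and compact neighborhoods $U_j$ of $K_j$ and $U_j'$ of $N_{g_j}(U_j)$ with
$$
\langle m_j,y\rangle\le\theta_j-1\ \text{ on }U_j,\qquad \langle m_j,y\rangle\ge\theta_j+1\ \text{ on }U_j'. \tag{4}
$$
All these objects are now fixed. Below, $R$ is a large integer, and $c,C>0$ denote constants independent of $R$.

*Step 2: the objective.* Put $s_j=R^3\tau_j-R^{-2}t_j\xi_j$. Let $u$ range over the $d$ vectors
$$
Rm_j\quad\text{and}\quad Rm_j+e_l\ \ (e_l\perp\tau_j).
$$
Define $a_{j,u}=u-\gamma_{j,u}\tau_j$ by the requirement $\langle a_{j,u},s_j\rangle=-\eta$. Since $\langle u,s_j\rangle=O(1/R)$, we have $\gamma_{j,u}=\eta R^{-3}(1+O(1/R))$.

Pair these $d$ exponents with the basis consisting of $s_j$ and the $e_l\perp\tau_j$. After subtracting the first row from the others, the resulting matrix is triangular with diagonal $(-\eta,1,\dots,1)$. So the determinant of the exponents has absolute value $\eta/\langle\tau_j,s_j\rangle\ge cR^{-3}$. Set
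$$
h_j(y)=e^{-R\theta_j}\sum_ue^{\langle a_{j,u},y\rangle},\qquad
g(x)=\sum_{j=1}^{2d}\big[g_j(x-R^5v_j)+h_j(x-R^5v_j)\big].
$$
By (2), $N_{h_j}$ is translation by $s_j$. This translation multiplies each summand of $h_j$ by $e^{-\eta}$. For bounded $y$, each summand is within a constant factor of $e^{R(\langle m_j,y\rangle-\theta_j)}$.

*Step 3: one term dominates.* Consider the sets
$$
A_j=R^5v_j+U_j,\qquad A_{j,k}=R^5v_j+U_j'+ks_j\quad(0\le k<R^2).
$$
We claim that the term $g_j$ dominates $g$ on $A_j$, and the term $h_j$ dominates $g$ on $A_{j,k}$. Here domination means that the other terms sum to at most $Ce^{-R}$ times the given term.

Let $x=R^5z+y$ with $z\in Q$ and $y$ bounded, and use $\ell^1$ distances. We have $\langle m_i,z-v_i\rangle=-\operatorname{dist}(z,I_i)$ and $\langle\tau_i,z-v_i\rangle\ge0$. The exponents of $g_i$ lie in $\mathcal O_i$. Therefore
$$
\log g_i(x-R^5v_i)\le C-cR^5\operatorname{dist}(z,v_i), \tag{5}
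$$
$$
\log h_i(x-R^5v_i)\le CR-cR^6\operatorname{dist}(z,I_i)-cR^2\langle\tau_i,z-v_i\rangle . \tag{6}
$$

On $A_j$ and $A_{j,0}$, take $z=v_j$. All terms other than $g_j$ and $h_j$ are at most $Ce^{-cR^2}$. For $h_{j-1}$, this follows from the last term of (6). The term $g_j$ lies between $c$ and $C$. By (4), the term $h_j$ is at most $Ce^{-R}$ on $A_j$ and at least $ce^R$ on $A_{j,0}$.

On $A_{j,k}$ with $k\ge1$, take $z=v_j+kR^{-2}\tau_j$. This point is at distance at least $R^{-2}$ from every vertex and every other edge. So all terms other than $h_j$ are at most $Ce^{-cR^3}$, while the term $h_j$ is at least $ce^{-\eta R^2}$. This proves the claim.

*Step 4: the return map.* Fix a point of one of these sets, let $g^0$ be the dominant term, and divide $g$ and $g^0$ by the value of $g^0$ at that point. All exponents are $O(R)$ and all weights are positive. Hence, at that point, derivatives of order $l$ are $O(R^l)$ for $g^0$ and $O(R^le^{-R})$ for $g-g^0$.

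Moreover, $\det\nabla^2g^0\ge cR^{-6}$. For $g_j$, this follows from compactness. For $h_j$, it follows from the determinant bound in Step 2, because its $d$ summands are comparable on every $A_{j,k}$.

By Cramer's rule, each derivative of a Newton step is a polynomial in derivatives of the objective, divided by a power of the Hessian determinant. Consequently,
$$
\|N_g-N_{g^0}\|_{C^r}\le R^Ce^{-R}
$$
on all the sets $A_j$ and $A_{j,k}$.

By the chain rule, such errors still tend to zero in $C^r$ after composing $R^2$ near-translations. So, for large $R$, an orbit starting in $A_j$ passes through $A_{j,0},\dots,A_{j,R^2-1}$ in turn. Since $R^2s_j=R^5(v_{j+1}-v_j)-t_j\xi_j$,
$$
N_g^{R^2+1}(R^5v_j+y)-R^5v_{j+1}\ \longrightarrow\ G_j(y)\quad\text{in }C^r(U_j).
$$
With $p=2d(R^2+1)$, the map $y\mapsto N_g^p(R^5v_1+y)-R^5v_1$ therefore converges in $C^r(K)$ to $G_{2d}\circ\dots\circ G_1$. This map belongs to $\mathcal U$. $\square$

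Write $x=(x_1,x')$. A *Hénon-type map* is a map
$$
H(x)=\big(x',\ \psi(x')x_1+\phi(x')\big)
$$
with $\psi$ and $\phi$ smooth. Let $\mathcal G$ be the set of finite compositions of such maps. The second half of the next proof stores different maps on disjoint boxes, a device of Ruelle and Takens [9].

**Lemma 4.** $\mathcal G\subset\mathcal U$.

*Proof.* We first treat one map $H=S\circ O$, where
$$
S(x)=(x',x_1),\qquad O(x)=(\psi(x')x_1+\phi(x'),\,x').
$$
By density, it suffices to show that $L\circ O\in\mathcal U$ for matrices $L$ with nonzero leading principal minors.

Let $M_i$ have the first $i$ rows of $L$ and the remaining rows of the identity. Then $L=L_d\cdots L_1$, where $L_i=M_iM_{i-1}^{-1}$ changes only coordinate $i$. Also,
$$
L_1\circ O(x)=x+\big(\alpha(x')x_1+\beta(x')\big)e_1
$$
for some smooth $\alpha$ and $\beta$.

Consider the functions $\tilde\kappa(x')-\kappa(x)$ with $\kappa,\tilde\kappa\in\mathcal P$ and $\tilde\kappa$ independent of $x_1$. Their closure is a convex cone containing $\pm e^{\langle b,x'\rangle}$ and
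$$
\pm x_1e^{\langle b,x'\rangle}=\lim_{\epsilon\downarrow0}\epsilon^{-1}\big(e^{\langle b,x'\rangle}-e^{\langle b,x'\rangle\mp\epsilon x_1}\big).
$$
It therefore contains $\alpha(x')x_1+\beta(x')$. In Lemma 3, take $\kappa_1=\kappa$, $\kappa_2=\dots=\kappa_d=0$ and $\kappa_{d+1}=\tilde\kappa$. For $i\ge2$, take $\kappa_{d+i}$ linear with $B_{d+i}=L_i$. Passing to the limit gives $L\circ O\in\mathcal U$.

Now let $H_1,\dots,H_m$ be Hénon-type maps with coefficients $\psi_k,\phi_k$, and let $K$ be a closed ball. Choose $b$ so that $K$ and its successive images lie in $(-b,b)^d$. Put $c_k=3b\,(k\bmod m)$ and $P_k=(c_k,\dots,c_{k+d-1})$.

The cubes $P_k'+[-b,b]^{d-1}$, $1\le k\le m$, are disjoint. Hence there are smooth $\psi,\phi$ such that, for $y'\in[-b,b]^{d-1}$,
$$
\psi(P_k'+y')=\psi_k(y'),\qquad \phi(P_k'+y')=\phi_k(y')+c_{k+d}-c_k\psi_k(y').
$$
The corresponding map $H$ satisfies $H(P_k+y)=P_{k+1}+H_k(y)$ on $[-b,b]^d$. Since $P_{m+1}=P_1$,
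$$
H^m(P_1+y)-P_1=H_m\circ\dots\circ H_1(y)\qquad(y\in K).
$$
The left side belongs to $\mathcal U$, and $K$ is arbitrary. $\square$

It remains to approximate diffeomorphisms by elements of $\mathcal G$. We follow the method of Andersén and Lempert [10]; see also [8].

**Theorem 2.** *For $d\ge2$ and any $\eta>0$, every $C^\infty$ diffeomorphism of $\mathbb R^d$ belongs to $\mathcal U$.*

*Proof.* Since $S^d$ is the identity, $\mathcal G$ contains the maps $O$ and their conjugates by powers of $S$. It thus contains all translations, coordinate scalings and elementary shears, and hence all invertible affine maps.

Let $\mathcal V$ consist of the fields $\partial_t\Psi_t|_{t=0}$, where $\Psi_t\in\mathcal G$ is a jointly smooth family with $\Psi_0=\mathrm{id}$. Composing families and rescaling time shows that $\mathcal V$ is a vector space. If $\langle b,v\rangle=0$, it contains
$$
e^{\langle b,x\rangle}v\qquad\text{and}\qquad\langle v,x\rangle e^{\langle b,x\rangle}v. \tag{7}
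$$
Indeed, for either field $V$, the map $\mathrm{id}+tV$ is linearly conjugate to a map of the form $O$.

We claim that $\mathcal V$ is dense. Let a continuous linear functional $\ell$ vanish on $\mathcal V$. Define a smooth map $W$ by $\langle W(b),v\rangle=\ell(e^{\langle b,\cdot\rangle}v)$. The first field in (7) gives $W(b)=\chi(b)b$ for $b\ne0$, with $\chi$ smooth. Since $d\ge2$, there is a nonzero $v\perp b$, and the second field gives
$$
0=\langle\partial_vW(b),v\rangle=\chi(b)\|v\|^2 .
$$
So $W=0$ and $\ell=0$. The claim follows from the Hahn-Banach theorem.

Let $\Phi$ be a diffeomorphism. Composing with an affine map, we may assume $\Phi(0)=0$ and $\Phi'(0)=I$. Then $\Phi_t(x)=\Phi(tx)/t$ is a smooth isotopy from the identity to $\Phi$, generated by a time-dependent vector field.

Fix a ball $K$ and an integer $r$. On a compact neighborhood of the trajectories from $K$, approximate this field in $C^{r+1}$, uniformly in time, by one that is piecewise constant in time with values in $\mathcal V$. The time-one map changes arbitrarily little in $C^r(K)$.

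For $V\in\mathcal V$ with family $\Psi_t$, the maps $(\Psi_{t/k})^k\in\mathcal G$ converge smoothly to the time-$t$ flow of $V$, wherever that flow exists. This is the convergence theorem for consistent one-step methods, applied to the equation and its variational equations. So $\Phi$ lies in the closure of $\mathcal G$, and Lemma 4 completes the proof. $\square$

### 3.3. The SAA-Newton method with several factors

We now realize exponential sums as limits of rescaled second moments.

**Theorem 3.** *Let $d\ge2$ and $\eta>0$. Let $\Phi$ be a $C^\infty$ diffeomorphism of $\mathbb R^d$, $K$ a closed ball, $r\ge1$ and $\epsilon>0$. There are a payoff $F$, an integer $p$ and an arbitrarily small $\rho>0$ such that, a.s. for all sufficiently large $n$,*
$$
\big\|\rho^{-1}N_{f_n}^{\,p}(\rho\,\cdot)-\Phi\big\|_{C^r(K)}<\epsilon .
$$
*The payoff can be a nonnegative, smooth, compactly supported function of $X_T$. If $X$ is standard Brownian motion, it can instead be a basket call*
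$$
F=\Big(\sum_{i}c_ie^{\langle\sigma_i,X_T\rangle}-K_0\Big)^+ \tag{8}
$$
*on finitely many assets, with $c_i>0$ and any prescribed strike $K_0>0$.*

*Proof.* By Theorem 2, choose $g=\sum_iw_ie^{\langle a_i,x\rangle}$ and $p$ with $\|N_g^p-\Phi\|_{C^r(K)}<\epsilon$. Adding a small multiple of $\sum_l\cosh x_l$, we may assume that $g$ is coercive. We may also assume that the $a_i$ are distinct and nonzero.

It suffices to find payoffs for which $f(\rho x)\to g(x)$ pointwise as $\rho\to0$. Indeed, Lemma 1 and the continuity of $g\mapsto N_g^p$ then give the required inequality for $f$ when $\rho$ is small. With $\rho$ fixed, the same facts give it for $f_n$.

Let $\chi\ge0$ be a nonzero smooth function supported in the unit ball. Put
$$
F=\sum_i\sqrt{w_i}\,\frac{\chi(X_T+a_i/\rho)}{\big(\mathbb E[\chi(X_T+a_i/\rho)^2]\big)^{1/2}} .
$$
The denominators are positive by Assumption A, and the supports are disjoint for small $\rho$. Hence
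$$
|\log f(\rho x)-\log g(x)|\le|\varphi(\rho x)|+\rho\|x\|\to0 .
$$

For Brownian motion, take $\sigma_i=-a_i/(2T\rho)$ and $c_i=\sqrt{w_i}\,e^{-T\|\sigma_i\|^2}$. Let $B$ be the sum in (8). A Gaussian integration gives
$$
\mathbb E\big[B^2e^{-\rho\langle x,X_T\rangle+\varphi(\rho x)}\big]
=e^{T\rho^2\|x\|^2}\sum_{i,j}\sqrt{w_iw_j}\;e^{-\|a_i-a_j\|^2/(8T\rho^2)}\,e^{\langle a_i+a_j,x\rangle/2},
$$
which tends to $g(x)$. Finally, $0\le B^2-F^2\le2K_0B$, and
$$
\mathbb E\big[Be^{-\rho\langle x,X_T\rangle}\big]=\sum_i\sqrt{w_i}\,e^{-T\|\sigma_i\|^2+T\|\sigma_i-\rho x\|^2/2}\to0 .
$$
So $f(\rho x)\to g(x)$ in this case too. $\square$

**Corollary 1.** *Let $d\ge2$, $\eta>0$ and $M>1$. There are a payoff of either type allowed in Theorem 3 and a number $\delta>0$ with the following property. Almost surely, for all sufficiently large $n$, the iterates (1) started at $0$ converge to an attracting cycle, and*
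$$
\|\lambda_{n,k+1}-\lambda_{n,k}\|\ge\delta,\qquad f(\lambda_{n,k})\ge M\inf f\qquad\text{for all }k .
$$
*Thus the algorithm never stops for tolerances below $\delta$, and every iterate has at least $M$ times the optimal variance.*

*Proof.* In the proof of Lemma 3, take $\kappa_j(x)=x_j$ for $j\le d$ and $\kappa_j=0$ otherwise, so that the composition is the zero map. Let $K$ be the closed unit ball, and move the origin to $R^5v_1$. For large $R$, the map $N_g^p$ sends $K$ into its interior, with derivative of norm less than $1/2$.

On the compact set $\Gamma=\bigcup_{0\le k<p}N_g^k(K)$, Step 3 gives $g\ge ce^{-\eta R^2}$. At the center $\bar x$ of the cube, (5) and (6) give $g(\bar x)\le Ce^{-cR^5}$. So, for large $R$, we have $g>Mg(\bar x)$ on a compact neighborhood $\Gamma'$ of $\Gamma$. By convexity, $N_g$ has no fixed point in $\Gamma'$.

All these properties survive the approximations in the proof of Theorem 3. For large $n$, therefore, $N_{f_n}^p$ is a contraction of $\rho K$, and the orbit of $0$ stays in $\rho\Gamma'$. On that set, $f>M\inf f$, and the steps are bounded below uniformly in large $n$. $\square$

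**Remark 2.** (i) Theorem 3 transfers any behavior on a compact set that persists under $C^1$ perturbations. For example, let $\Phi$ be a planar diffeomorphism with a Plykin attractor [11] whose trapping region contains $0$. Then, for a two-factor basket call and large $n$, the sequence $(\lambda_{n,pk})_k$ started at $0$ approaches a hyperbolic strange attractor.

(ii) For the compactly supported payoffs, the moment conditions of [3] hold on a fixed small ball around $0$. The minimizer and the orbits in Corollary 1 lie within $O(\rho)$ of $0$. Restricting the search to that ball therefore does not prevent the failure.

(iii) The payoffs depend on $\eta$ and are extreme. The volatilities in (8), and the sample sizes needed, are very large. The results rule out general guarantees, but do not describe typical contracts.

The next theorem identifies problems for which full steps are safe in every dimension. It uses Lemma 2 of Bubeck and Eldan [12]: a centered real log-concave variable $Y$ satisfies $\mathbb E[Y^3]\le2(\mathbb E[Y^2])^{3/2}$. We also use the fact that log-concavity is preserved by marginals and convolutions (Prékopa [13]).

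**Theorem 4.** *Let $d\ge1$, $\eta=1$ and $0<\mathbb E[F(X)^2]<\infty$. Suppose that the law of $X_T$ and the measure $A\mapsto\mathbb E[F(X)^2\mathbf 1\{X_T\in A\}]$ have log-concave densities. Then $G=\{f<\infty\}$ is open. For each compact $K\subset G$, a.s. for all sufficiently large $n$, the iterates (1) from every point of $K$ converge to the minimizer of $f_n$.*

*Proof.* The function $f$ is the Laplace transform of a log-concave measure $\mu$ with full support. Integrable log-concave densities have exponential tails, so $G$ is open. By Fatou's lemma and full support, the sublevel sets of $f$ are compact subsets of $G$. Let $\lambda^*$ be the unique minimizer.

Fix $\lambda\in G\setminus\{\lambda^*\}$, and let $Z$ have law proportional to $e^{\langle\lambda,z\rangle}\mu(dz)$. The Newton step is $s=-(\mathbb E[ZZ^\top])^{-1}\mathbb E[Z]$. Thus $Y=\langle s,Z\rangle$ satisfies
$$
\mathbb E[Y^2]=-\mathbb E[Y]=:q>0,\qquad \varsigma^2:=\operatorname{Var}Y=q(1-q)\le\tfrac14 .
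$$
Let $\Lambda(t)=\log\big(f(\lambda+ts)/f(\lambda)\big)$. The cited inequality, applied to the exponential tilts of $Y$, gives $\Lambda'''\le2(\Lambda'')^{3/2}$. We integrate it as in the theory of self-concordant functions. While $0\le t\le1$ and $\lambda+ts\in G$, we get $\Lambda''(t)\le\varsigma^2/(1-\varsigma t)^2$, and hence
$$
\Lambda(t)\le-qt-\varsigma t-\log(1-\varsigma t)\le-qt+\tfrac45\varsigma^2t^2\le-\tfrac15qt .
$$
The segment stays in a compact sublevel set, so it cannot leave $G$. Therefore $f(N_f(\lambda))\le e^{-q/5}f(\lambda)$.

The quantity $q$ is continuous in $\lambda$ and positive away from $\lambda^*$. It follows that $N_f^k\to\lambda^*$ uniformly on $K$. The derivative of $N_f$ vanishes at $\lambda^*$, so its norm is at most $1/4$ on some closed ball $U\subset G$ centered there. Choose $k$ with $N_f^k(K)$ in the interior of $U$.

By Lemma 1, a.s. for large $n$, we have $N_{f_n}^k(K)\subset U$, and $N_{f_n}$ is a contraction of $U$. Its fixed point minimizes $f_n$. $\square$

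### 3.4. Verifying the conditions

The following one-factor models have atomless laws and satisfy Assumption A. We use the standard parametrizations (Schoutens [14]), and write $D=(\lambda_-,\lambda_+)$. For the Black-Scholes and Merton models, $D=\mathbb R$, so Theorem 1(i) always applies. For the others, $\omega$ can be read off from $\varphi''$.

| Model | $\varphi''(\lambda)$ | $\omega$ | Theorem 1(i) applies |
|---|---|---|---|
| VG | $\frac T\nu\big[(\lambda_+-\lambda)^{-2}+(\lambda-\lambda_-)^{-2}\big]$ | $T/\nu$ | iff $T\ge\nu/4$ |
| Meixner | $\frac{\alpha^2\delta T}{2}\sec^2\frac{\alpha\lambda+\beta}2$ | $2\delta T$ | iff $\delta T\ge1/8$ |
| NIG | $T\delta\alpha^2\big(\alpha^2-(\beta+\lambda)^2\big)^{-3/2}$ | $0$ | never |
| CGMY, $0<Y<2$ | $TC\,\Gamma(2-Y)\big[(M-\lambda)^{Y-2}+(G+\lambda)^{Y-2}\big]$ | $0$ | never |

For Theorem 4, let $X$ be standard Brownian motion in any dimension, and consider
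$$
F=\Big(K_0-\sum_ic_ie^{\langle\sigma_i,X_{t_i}\rangle}\Big)^+,\qquad c_i>0,\quad 0<t_i\le T .
$$
This covers basket puts and discretely monitored Asian puts. The payoff is the positive part of a concave function of a Gaussian vector, so $F^2$ is log-concave. By Prékopa's theorem, the hypotheses hold whenever $F$ is not a.s. zero, and $G=\mathbb R^d$.

## 4. Conclusion

Under Assumption A, the global behavior of the SAA-Newton method depends sharply on the number of factors. With one factor and an atomless law, convergence for all payoffs and starting points is equivalent to $\omega\ge1/4$. With two or more factors, rescaled iterates approximate every diffeomorphism as the payoff varies, and no fixed step size works for all payoffs. In the Black-Scholes model, this already happens for basket calls, while for basket puts full steps converge from any fixed starting point once the sample is large. A general multifactor implementation therefore needs a safeguard that depends on the data, such as a line search.
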